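# Single Symbols versus Doubly Exponential Unweighted Lists: Node-Based and Message-Based Verification Decoding on the $q$-ary Symmetric Channel for Large $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verification decoder for low-density parity-check (LDPC) codes on the $q$-ary symmetric channel can attach the verified status to messages or to variable nodes. Zhang and Pfister noticed that this choice can change the threshold. We ask how large the difference can be, for standard irregular ensembles and a fixed error probability $p$, in the large-$q$ density-evolution limit.

A node-based decoder that passes one randomly chosen symbol per edge is shown to attain the erasure threshold of every ensemble, and hence capacity. On suitable ensembles with gap $\epsilon$ to capacity, its work per symbol for a fixed target error rate is at most exponential in a power of $1/\epsilon$. In contrast, a memoryless message-based decoder that passes unordered, unweighted lists and examines symbols only through equality tests needs lists of size $\exp(\exp(\Omega(1/\epsilon)))$. This holds for every degree distribution and every truncation rule. List-message-passing decoding meets the bound, so its best rate with maximum list size $S$ is $1-p-\Theta(1/\ln\ln S)$. On a regular ensemble of positive rate and variable degree at least three, it falls short of the erasure threshold by $\Theta((\ln\ln S)^{-2})$.

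**Index Terms:** LDPC codes, $q$-ary symmetric channel, verification decoding, node-based decoding, list message passing, gap to capacity.

## I. Introduction

Low-density parity-check (LDPC) codes go back to Gallager [1], and their iterative decoders are usually studied by density evolution (DE) [2]. An ensemble is specified by polynomials $\lambda(x)=\sum_{k\ge2}\lambda_kx^{k-1}$ and $\rho(x)=\sum_{k\ge2}\rho_kx^{k-1}$, the edge degree distributions. Its design rate is $R=1-\int_0^1\rho\big/\int_0^1\lambda$.

When each code symbol is a whole packet, a natural model is the $q$-ary symmetric channel ($q$-SC) with large $q$. With probability $p$, this channel replaces a symbol of $GF(q)$ by a uniformly chosen different symbol. Its capacity tends to $1-p$ symbols per use, which is also the capacity of the erasure channel. We call $1-p-R$ the gap to capacity.

Luby and Mitzenmacher [3] observed that two separately obtained estimates of a symbol almost never agree unless both are correct. Their decoders, LM1 and LM2, use such agreements to *verify* symbols. Shokrollahi and Wang [4] and Zhang and Pfister [5] showed that passing unbounded lists of estimates raises the threshold to the erasure threshold $p^*$ of the ensemble. (A two-stage scheme with an erasure precode also appears in [4]. Concatenated schemes are not considered here.)

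Zhang and Pfister also studied list-message-passing decoding with maximum list size $S$, called LMP-$S$. For the $(3,6)$ ensemble they report thresholds $.210$, $.217$ and $.232$ for $S=1,8,32$, whereas $p^*\approx.429$. They further discovered that it matters whether verification is *message-based* (MB) or *node-based* (NB). The two versions of LM1 are equivalent, but those of LM2 have thresholds $.210$ and $.259$. Eftekhari et al. [6] later gave a DE analysis of these NB rules. Decoders that pass single symbols or small sets are analyzed in [7]–[9], where thresholds are computed numerically.

In this paper we ask how large the advantage of NB decoding can be. In the large-$q$ DE limit, we obtain three results.

1. If an unverified node of LM2-NB forwards a random one of its current estimates, then the threshold becomes $p^*$ for every ensemble. NB decoding therefore achieves capacity without lists.
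2. Memoryless MB decoders with unordered, unweighted lists, as defined in Section II-A, need list size doubly exponential in the inverse gap to capacity. No degree distribution or truncation rule avoids this.
3. Within that class, LMP-$S$ has the optimal order of $\ln\ln S$. This is true both near capacity and near the erasure threshold of a fixed, strictly stable ensemble of positive rate.

We know of no earlier bound of the second kind, and of no earlier single-symbol verification decoder that attains $p^*$ on every ensemble.

Several ideas are borrowed. Sending a random sample in place of a large message is the principle of stochastic decoding [10], [11]. Repeating a random choice until it avoids all errors goes back to Prange [12]. Lemma 2.3 localizes the argument of Sason and Wiechman [13], who bound the number of erasure-decoding iterations by fitting triangles into the area computed in [14]. Our ensembles modify the check-regular sequence of Shokrollahi [15].

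Section II describes the decoders and analyzes the MB case. Section III treats the NB decoder. The results are compared in Section IV, and Section V concludes. The longer proofs are in the appendices.

## II. Description and Analysis

### A. Description of the Decoding Algorithms

All decoders use the flooding schedule. To compute the message for one edge, a node forms *candidates* from the lists that have just arrived on its other edges. At a variable node, the candidates are the received symbol and the entries of those lists. At a check node, each way of picking one entry from every list gives one candidate, namely the value that satisfies the check. In iteration $0$, the lists arriving at variable nodes are empty.

The rules of **LMP-$S$** [5] are as follows.

- A check node sends all its candidates, or the empty list if there are more than $S$. The output is verified if all inputs are verified.
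- If a variable node has a verified input or two equal candidates, it sends that symbol alone, marked as verified.
- Otherwise it sends all its candidates, or only the received symbol if there are more than $S$.

The *random-choice* decoder **RC-MB** is LMP-1 with the last rule changed: the node sends one candidate, chosen uniformly and independently for each edge and iteration.

Its node-based version, **RC-NB**, applies the verification test to the received symbol and all incoming messages. A node that passes the test stays verified and sends the verified value on every edge from then on. The remaining nodes use the random choice. If they always chose the received symbol, the decoder would be LM2-NB.

Our lower bounds hold for the following class of MB decoders, which we call **plain-list decoders**.

- A message consists of a list of distinct symbols and a *header* from an arbitrary countable set. The header includes the list size.
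- A node chooses a header and a subset of its candidates, which it identifies by their positions in the incoming lists.
- The choice may depend on the iteration number, the node degree, the incoming headers, the pattern of equalities among the candidates, and fresh randomness. It depends on nothing else, although the rule may be designed for $(\lambda,\rho,p)$.
- The chosen symbols are sent in an independent, uniformly random order.

Thus a header can carry a verification flag or a reliability for the whole list, but it cannot rank the entries. Both LMP-$S$ and RC-MB are plain-list decoders. So are decoders that discard their longest inputs, keep random sublists, or restart periodically.

### B. DE for Large $q$

As in [5], we first let the block length and $q$ tend to infinity, and then let the number of iterations grow. The neighborhood of a node is then a tree.

The error in a candidate is a linear combination of the channel errors in the received symbols that it uses. Its coefficients are nonzero and are fixed by the paths in the tree. Different sets of channel errors therefore give the same value with probability at most $1/(q-1)$. Messages that arrive on different edges involve disjoint sets. In the limit, this gives two rules:

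- two candidates at a node are equal if and only if both are correct;
- a candidate at a check node is correct if and only if all entries used for it are correct.

These rules also hold for RC-NB, because its unverified values come from the other edges only and its verified values contain no errors.

Call a message *good* if its list contains the correct symbol, and *bad* otherwise. Let $x_t$ and $\tilde x_t$ be the probabilities that a variable-to-check and a check-to-variable message of iteration $t$ are bad. Put
$$g(x)=1-\rho(1-x),\qquad f(x)=p\lambda(g(x)),\qquad p^*=\inf_{0<x\le1}\frac{x}{\lambda(g(x))}.$$
The function $g$ is increasing and concave, and $f^j$ denotes the $j$-th iterate of $f$. For every plain-list decoder, $x_0\ge p$ and
$$\tilde x_t=g(x_t)+\alpha_t,\qquad x_{t+1}=p\lambda(\tilde x_t)+\beta_{t+1}.\tag{1}$$
Here $\alpha_t$ and $\beta_{t+1}$ are the probabilities that the correct symbol is a candidate but is discarded.

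We say that the decoder *succeeds* if $\inf_t x_t=0$. We say that LMP-$S$ *verifies* if the probability $y_t$ of an unverified variable-to-check message tends to $0$. Our lower bounds assume only success, while our upper bounds prove the stronger property. Success implies
$$f(w)<w\quad\text{for all }w\in(0,1],\tag{2}$$
because $f(w)\ge w$ would give $x_t\ge w$ for all $t$.

### C. A Lower Bound on the List Size

**Theorem 2.1.** For every $p\in(0,1)$ there are $c,\epsilon_0>0$ with the following property. Suppose that a plain-list decoder succeeds on an ensemble of rate at least $1-p-\epsilon$, where $0<\epsilon\le\epsilon_0$. Then, in some iteration, it sends on average at least $c$ lists per code symbol whose size is at least $\exp(\exp(c/\epsilon))$.

The proof has two parts. The first shows that lists must grow while erasure decoding moves slowly. During such a period the decoder can rarely afford to discard a correct symbol. It then has to keep many bad lists too, because they look like good ones.

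**Lemma 2.2.** For $\kappa\in(0,1]$ and $p_0\in(0,\frac12]$, there are positive constants $\eta\le\frac18$, $\gamma$, $c$ and $T_0$ such that the following holds. Let a plain-list decoder succeed on some ensemble at $p\in[p_0,1-p_0]$. Let $\xi\in(0,p)$ satisfy
$$\xi\,\rho''(1-\xi/p)\ \ge\ \kappa\,\rho'(1-\xi/2),\tag{3}$$
and suppose that $f^T(\xi)\ge(1-\eta)\xi$ for some $T\ge T_0$. Then, in some iteration, a variable-to-check list has size at least $\exp(\exp(cT))$ with probability at least $\gamma\xi$.

*Proof:* See Appendix A. ∎

The second part finds such a point $\xi$ for every ensemble near capacity.

**Lemma 2.3.** Let $p\in(0,1)$, assume (2), and put $I=\int_0^1\rho$. Then $\epsilon=1-p-R$ is positive. If $\epsilon\le p(1-p)^2/2$, there is a $\xi\in[p^2(1-p)I/4,\,p)$ that satisfies (3) with $\kappa=p^3/16$ and for which
$$f^T(\xi)\ge(1-\eta)\xi\quad\text{whenever }0<\eta\le\tfrac12\text{ and }T<\frac{\eta^2p^3(1-p)}{8\epsilon}.$$

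*Proof:* See Appendix B. ∎

*Proof of Theorem 2.1:* Apply Lemma 2.2 at the point given by Lemma 2.3, with $T=\Omega(1/\epsilon)$. The number of edges per code symbol is $1/\int_0^1\lambda\ge p/I$. Hence the number of long lists per code symbol is at least $\gamma\xi p/I\ge\gamma p^3(1-p)/4$. ∎

### D. Ensembles That Meet the Bound

Fix $p\in(0,1)$. In this subsection all constants may depend on $p$. For small $\epsilon$, put
$$\sigma=\epsilon/10,\qquad d=\lceil(1+\ln(1/\sigma))/p\rceil,\qquad \rho(x)=x^d.$$
The inverse of $g$ is $\psi(z)=1-(1-z)^{1/d}$. Expand
$$F(z)=(1-\sigma)\psi(z)-\sigma d^2\psi(z)^3=\sum_{k\ge1}F_kz^k.$$
Let $N$ be the first index with $F_1+\dots+F_N\ge p$. Reduce $F_N$ until equality holds, and define $p\lambda(z)=\sum_{k\le N}F_kz^k$. The cubic term speeds up the early iterations, in which lists grow fastest.

**Lemma 2.4.** For small $\epsilon$, this defines an ensemble of rate at least $1-p-\epsilon$ and maximum degree $D=\sigma^{-O(1)}$. For $x,z\in[0,1)$,
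$$f(x)\le(1-\sigma)x-\sigma d^2x^3,\qquad p\lambda'(z)\le(1-\sigma)\psi'(z),\qquad (1-z)p\lambda''(z)\le\psi'(z).\tag{4}$$
In particular, $f'\le1-\sigma$.

*Proof:* The coefficients of $\psi$ are $c_k=\frac1{dk}\prod_{j<k}(1-\frac1{dj})$, and their tails satisfy $\sum_{k>n}c_k=\prod_{j\le n}(1-\frac1{dj})\le n^{-1/d}$.

Put $\psi_i=1-(1-z)^{i/d}$. For $i\le3\le d$, its coefficients lie in $[0,ic_k]$. Since $\psi^3=3\psi-3\psi_2+\psi_3$, the coefficients of $\psi^3$, which are nonnegative, are at most $6c_k$. For small $\sigma$, and before $F_N$ is reduced, this gives
$$\sqrt p\,c_k\le F_k\le(1-\sigma)c_k.$$
So $N$ exists and $N\le1+(1-\sqrt p)^{-d}$. Also $p\le(1+\ln N)/d$, which gives $N\ge1/\sigma$. Comparing coefficients and using $(1-z)\psi''\le\psi'$ proves (4). Finally,
$$p\int_0^1\lambda\ \ge\ \frac{1-\sigma}{d+1}-\frac{6\sigma d^2}{(d+1)(d+2)(d+3)}-\sum_{k\ge N}\frac1{dk(k+1)}\ \ge\ \frac{1-9\sigma}{d+1}.$$
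Therefore $1-R\le p/(1-9\sigma)\le p+\epsilon$. ∎

**Theorem 2.5.** For every $p\in(0,1)$ there is a $C$ such that, for all small $\epsilon$, LMP-$S$ verifies on the ensemble of Lemma 2.4 whenever $S\ge\exp(\exp(C/\epsilon))$.

*Proof:* See Appendix C. ∎

**Corollary 2.6.** Fix $p\in(0,1)$. As $S\to\infty$, the supremum of the rates of ensembles on which LMP-$S$ verifies is
$$1-p-\Theta\!\left(\frac1{\ln\ln S}\right).$$
The same estimate holds for the supremum over all successful plain-list decoders with maximum list size $S$.

*Proof:* Combine Theorems 2.1 and 2.5. ∎

### E. The Threshold of a Fixed Ensemble

Now fix an ensemble with $R>0$ that is strictly stable, meaning that $p^*\lambda_2\rho'(1)<1$. Lemma 2.3 gives $p^*\le1-R<1$. The infimum that defines $p^*$ is therefore attained inside $(0,1)$. Let $Z$ be the set of zeros of the polynomial $x-p^*\lambda(g(x))$ in $(0,1)$. These zeros lie below $p^*$ and have even multiplicity. Let $\nu$ be the largest multiplicity.

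**Theorem 2.7.** For such an ensemble there are $c,C>0$ such that, for all large $S$:

(a) LMP-$S$ verifies for every $0<p\le p^*-C(\ln\ln S)^{-\nu/(\nu-1)}$;

(b) no plain-list decoder with maximum list size $S$ succeeds for any $p\ge p^*-c(\ln\ln S)^{-\nu/(\nu-1)}$.

For the $(l,r)$-regular ensemble with $3\le l<r$, one has $\nu=2$.

*Proof:* See Appendix D. ∎

## III. Analysis of the Node-Based Algorithm

An MB decoder has to reproduce a match in every iteration in which it relies on that match. An NB decoder has to see the match only once, so it can try the candidates one after another.

**Theorem 3.1.** For every ensemble, the threshold of RC-NB is $p^*$. That is, the probability that a variable node is unverified tends to $0$ if $p<p^*$, and stays bounded away from $0$ if $p>p^*$.

*Proof:* Treat the channel errors as erasures. If erasure decoding puts an unerased message on an edge in iteration $t$, then that message has a *derivation*. This is a finite subtree in which every variable node has one designated source. The source is either its correctly received symbol or a check node whose other neighbors all belong to the subtree.

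Let $p<p^*$ and fix $t$. A variable node $v$ has at least two edges. With probability at least $1-2g(f^t(p))$, the messages of iteration $t$ that enter $v$ on its first two edges both have derivations.

Divide the run of RC-NB into blocks of $t+2$ iterations, and let nodes draw their random choices even when they are verified. Suppose that, within one block, the variable nodes of both derivations choose their designated sources, level by level from the bottom. Every such node then sends its correct value, whether or not it is already verified. So $v$ receives two equal symbols at the same time and becomes verified.

This event has probability at least a positive constant that depends only on $t$ and the maximum degree. Given the tree and the errors, it is independent from block to block. Hence the limiting probability that $v$ is unverified is at most $2g(f^t(p))$, which tends to $0$ as $t\to\infty$.

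Conversely, induction on $t$ shows that a node which is verified or sends a correct value by iteration $t$ is recovered in $t$ rounds of erasure peeling. For $p>p^*$, peeling leaves a positive fraction of the nodes unrecovered. ∎

This proof waits for a whole derivation to be sampled at once. A much better bound follows by using the nodes that are verified along the way.

**Theorem 3.2.** For every $p\in(0,1)$ there is a $C$ such that the following holds for all small $\epsilon$ and all $\delta\in(0,1)$. On the ensemble of Lemma 2.4, RC-NB leaves a variable node unverified with probability at most $\delta$ after
$$\exp\!\big(C\epsilon^{-3}\ln^2(1/\epsilon)\big)\,\ln^2(2/\delta)$$
iterations. Each iteration passes $O(\ln(1/\epsilon))$ symbols per code symbol.

*Proof:* See Appendix E. ∎

**Remark 3.3.** For fixed $\delta$, the total number of symbols passed by RC-NB is thus singly exponential in a power of $1/\epsilon$, per code symbol. By Theorem 2.1, a successful plain-list decoder passes doubly exponentially many in a single iteration.

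## IV. Comparison

Table I shows thresholds for the $(3,6)$ ensemble. The first five columns are from [5], and the last is given by Theorem 3.1. Theorem 2.7 shows that the LMP-$S$ values approach $p^*$ only at the rate $(\ln\ln S)^{-2}$.

**Table I.** Thresholds for the $(3,6)$-regular ensemble.

| | LM2-MB | LMP-8 | LMP-32 | LMP-$\infty$ | LM2-NB | RC-NB |
|---|---|---|---|---|---|---|
| List size | 1 | 8 | 32 | unbounded | 1 | 1 |
| Threshold | .210 | .217 | .232 | .429 | .259 | .429 |

Both ingredients of RC-NB matter. Without the random choice it becomes LM2-NB. With message-based verification it becomes RC-MB, which by Theorem 2.1 has gap at least $\epsilon_0(p)$ on every ensemble where it succeeds. The feature of NB decoding used in our proofs is that a verification is never forgotten.

The lower bounds do not cover decoders that weight or rank the entries of a list, or structured ensembles such as spatially coupled ones. All results are asymptotic, and we have not optimized the constants. In particular, we make no claim about the speed of RC-NB at practical parameters or about false verification at finite $q$.

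## V. Conclusions

In the large-$q$ limit, the difference between NB and MB verification can be the difference between achieving capacity and missing it. With node-based verification and a random choice, one symbol per edge is enough to reach the erasure threshold of any ensemble. Memoryless MB decoders with plain lists need $\ln\ln S$ to be of order $1/\epsilon$ at gap $\epsilon$. The simple truncation rule of Zhang and Pfister already attains this order.

## Appendix A: Proof of Lemma 2.2

Define, in this order,
$$K=\frac2{p_0^2},\qquad \gamma=\frac{\kappa p_0}{100},\qquad \gamma_0=\frac{\kappa\gamma^2}8,\qquad k=\Big\lceil\frac{\ln(\gamma/\gamma_0)}{\ln(1+\kappa/8)}\Big\rceil,$$
$$\theta=\frac1{20(k+1)},\qquad \eta=\frac{\theta\kappa\gamma_0}{32K}.$$
Put $A=g'(\xi/2)$ and $\tau=4K\eta\xi/\theta=\kappa\gamma_0\xi/8$.

*1) A window with small losses.* Let $t_1$ be the first $t$ with $x_t<f^T(\xi)$, and let $t_0$ be the last $t<t_1$ with $x_t\ge f(\xi)$. Both exist, because the decoder succeeds and $x_0\ge p$. Since $x_{t_0+j}\ge f^{j+1}(\xi)$, we have $t_1\ge t_0+T$. Every $t$ in $J=\{t_0+1,\dots,t_0+T-1\}$ therefore satisfies
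$$(1-\eta)\xi\le f(x_{t-1})\le p\lambda(\tilde x_{t-1})\le x_t\le f(\xi)<\xi.\tag{5}$$
If $t,t+1\in J$, then (1) and (5) give
$$\beta_t,\beta_{t+1}\le\eta\xi,\qquad \tilde x_t\le g(\xi),\qquad \alpha_t\le g(\xi)-g((1-\eta)\xi)\le\eta\xi A.\tag{6}$$
We assume $t,t+1\in J$ from now on.

*2) Fresh messages.* Call a variable-to-check message *fresh* if all its inputs are bad and the received symbol is kept. When all inputs are bad, the node sees no equality, whether or not the received symbol is correct. Its choice is then independent of that correctness. This has two consequences.

First, given that a message is fresh and given its header, it is good with probability exactly $1-p$. Second, the probability that all inputs are bad and the received symbol is discarded is at most $\beta_t/(1-p)$. Hence
$$\phi:=\Pr(\text{fresh and bad})\ge p\lambda(\tilde x_{t-1})-\frac{p\beta_t}{1-p}\ge\frac{3\xi}4.\tag{7}$$
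Since $\phi\le x_t\le\xi$, we also have
$$\Pr(\text{good and not fresh})=1-x_t-\frac{1-p}p\,\phi\ge1-\xi/p.\tag{8}$$

Let $z_t(m)$ be the probability that a message is fresh, bad, and of size at least $m$. Suppose that $0<z\le\min\{z_t(m),\gamma\xi\}$. For the analysis only, *mark* each fresh message of size at least $m$ independently with probability $z/z_t(m)$. A message is then marked and bad with probability $z$. It is marked and good with probability $(1-p)z/p$.

*3) Check nodes.* Consider three events for the inputs of a check node.

- $E_1$: exactly one input is marked, it is bad, and all other inputs are good.
- $E_2$: exactly two inputs are fresh, both are bad, exactly one of them is marked, and all other inputs are good.
- $E_3$: as in $E_2$, except that both fresh inputs are marked.

The inputs are independent, so (3), (7) and (8) give
$$\Pr(E_1)\ge z\,g'(\xi+z/p),\qquad \Pr(E_2)\ge z(\phi-z)\rho''(1-\xi/p)\ge\frac{\kappa Az}2,\qquad \Pr(E_3)\ge\frac{\kappa Az^2}{2\xi}.\tag{9}$$
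Let $(E,m')$ be either $(E_1\cup E_2,\,m)$ or $(E_3,\,m^2)$. On $E$ all inputs are nonempty, so there are at least $m'$ candidates, and all of them are incorrect.

Fix a value $\mathbf H$ of the degree and the incoming headers. Replacing "bad" by "good" in the definition of $E_i$ multiplies $\Pr(E_i,\mathbf H)$ by $(1-p)/p$ or by its square. The resulting event has only good inputs. Therefore
$$\Pr(E,\mathbf H)\le K\Pr(\text{all inputs good},\mathbf H).\tag{10}$$

Call the output *intact* if at least a fraction $1-\theta$ of the candidates is kept, and *long* if in addition $E$ occurs. A long message is bad and has size at least $(1-\theta)m'$.

A check node sees no equalities, so the law of its choice depends only on $\mathbf H$. When all inputs are good, the position of the correct candidate is uniform and independent of that choice. Thus $\Pr(\text{all inputs good, not intact})\le\alpha_t/\theta$. Also, an intact output with good inputs is good with conditional probability at least $1-\theta\ge\frac12$. With (6) and (10), this gives, for every output header $H$,
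$$r:=\Pr(\text{long})\ge\Pr(E)-\tau A,\qquad \Pr(\text{long},H)\le2K\Pr(\text{good},H).\tag{11}$$

*4) Variable nodes.* Consider the event that the received symbol is wrong, all inputs are bad, and at least one input is long. Its probability is $p\lambda(\tilde x_t)-p\lambda(\tilde x_t-r)$. We remove two parts of it.

The part in which the received symbol is discarded has probability at most $p\beta_{t+1}/(1-p)\le K\beta_{t+1}/\theta$.

In the other part, some long input $i$ loses more than a fraction $\theta$ of its entries. Let $G_i$ be the event that the received symbol is wrong, input $i$ is the only good input, and it loses more than a fraction $\theta$ of its entries. The node sees no equality in either situation. By (11), the part due to input $i$ has probability at most $2K\Pr(G_i)$. The events $G_i$ are disjoint, and on each of them the correct symbol is discarded with probability at least $\theta$. So $\sum_i\Pr(G_i)\le\beta_{t+1}/\theta$.

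In what remains, the output is fresh, bad, and of size at least $(1-\theta)^2m'+1$. By (5) and (6),
$$z_{t+1}\big((1-\theta)^2m'+1\big)\ge\xi-p\lambda(\tilde x_t-r)-\tau.$$
Let $0\le\Delta\le\xi/2$. If $r\ge\Delta g'(\xi-\Delta)$, then $\tilde x_t-r\le g(\xi-\Delta)$ by (6) and concavity. In that case (2) gives $p\lambda(\tilde x_t-r)\le\xi-\Delta$. We have proved that
$$\Pr(E)\ge\Delta g'(\xi-\Delta)+\tau A\quad\Longrightarrow\quad z_{t+1}\big((1-\theta)^2m'+1\big)\ge\Delta-\tau.\tag{12}$$

*5) Repeated squaring.* We use (12) in two ways.

Suppose first that $z_t(m)\ge\gamma\xi$. Take $z=\gamma\xi$, $E=E_3$ and $\Delta=2\gamma_0\xi$. Then $\Pr(E)\ge4\gamma_0\xi A$ by (9), so
$$z_{t+1}\big((1-\theta)^2m^2+1\big)\ge\gamma_0\xi.\tag{13}$$

Suppose next that $z_t(m)\ge z$, where $\gamma_0\xi\le z\le\gamma\xi$. Take $E=E_1\cup E_2$ and $\Delta=(1+\kappa/4)z$. The function $|g''|$ is nonincreasing, and its integral over $[\xi/2,3\xi/4]$ is at most $A$. Hence $|g''|\le4A/\xi$ on $[3\xi/4,1]$, and
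$$g'(\xi+z/p)\ge g'(\xi-\Delta)-12\gamma A/p_0\ge g'(\xi-\Delta)-\kappa A/8.$$
The events $E_1$ and $E_2$ are disjoint and $\tau\le\kappa z/8$, so (9) gives
$$\Pr(E)\ge z\,g'(\xi-\Delta)+3\kappa Az/8\ge\Delta g'(\xi-\Delta)+\tau A.$$
Therefore
$$z_{t+1}\big((1-\theta)^2m\big)\ge(1+\kappa/8)z.\tag{14}$$

Apply (13) once and then (14) $k$ times, capping $z$ at $\gamma\xi$. Since $(1-\theta)^{2k+2}\ge0.9$, we obtain, within $J$,
$$z_t(m)\ge\gamma\xi\quad\Longrightarrow\quad z_{t+k+1}\big(0.9(m^2+1)\big)\ge\gamma\xi.$$
By (7), we may start at the beginning of $J$ with $m_0=1$. The successive sizes satisfy $m_1=1.8$ and $0.9m_{j+1}\ge(0.9m_j)^2$, so $m_j\ge1.62^{2^{j-1}}$. The window allows $j=\lfloor(T-2)/(k+1)\rfloor$, which proves the lemma. ∎

## Appendix B: Proof of Lemma 2.3

Let $h(w)=\lambda^{-1}(\min\{w/p,1\})$. By (2), $h\ge g$. Since $\int_0^1(1-g)=I$ and $\int_0^1(1-h)=p\int_0^1\lambda$, we obtain the area identity [13], [14]
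$$\int_0^1(h-g)=\epsilon\int_0^1\lambda.$$
On $(p,1)$ we have $h(w)-g(w)=\rho(1-w)>0$. So $\epsilon>0$, and the area is at most $\epsilon I/p$. The same interval contributes at least $\rho_2(1-p)^2/2$ to the area. The assumption on $\epsilon$ therefore gives $\rho_2\le I$.

For $\xi\in(0,p)$, define
$$a(\xi)=\xi^2\rho''(1-\xi/p),\qquad b(\xi)=\xi\rho'(1-\xi/2),\qquad G(\xi)=\frac1\xi\int_{\xi/2}^{\xi}(h-g).$$
Integrating by parts for $a$ and $b$, and exchanging the order of integration for $G$, gives
$$\int_0^pa=p^3(2I-\rho_2)\ge p^3I,\qquad \int_0^pb\le4I,\qquad \int_0^pG\le\frac{\epsilon I\ln2}p.$$
Moreover, $g'(\xi)\ge g'(\xi)-g'(\xi/p)\ge(\xi/p-\xi)\rho''(1-\xi/p)$. Together with $\xi g'(\xi)\le g(\xi)\le1$, this yields
$$a(\xi)\le\frac p{1-p}\,\xi g'(\xi)\le\frac p{1-p}.\tag{15}$$
With $\xi_0=p^2(1-p)I/4$, it follows that
$$\int_{\xi_0}^p\Big(a-\frac{p^3}{16}\,b-\frac{p^4}{4\epsilon}\,G\Big)\ge p^3I\Big(1-\frac14-\frac14-\frac{\ln2}4\Big)>0.$$
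Choose $\xi\in(\xi_0,p)$ at which the integrand is positive. Then (3) holds with $\kappa=p^3/16$, and (15) gives
$$\int_{\xi/2}^{\xi}(h-g)\le\frac{4\epsilon\,\xi^2g'(\xi)}{p^3(1-p)}.\tag{16}$$

Let $w_j=f^j(\xi)$, and let $T$ be the first index with $w_T<(1-\eta)\xi$. The points $w_0,\dots,w_{T-1}$ cut $[(1-\eta)\xi,\xi]$ into $T$ pieces. For $w$ in the piece just below $w_j$, we have $h(w)\ge h(w_{j+1})=g(w_j)$. Hence $h(w)-g(w)\ge g'(\xi)(w_j-w)$ on that piece.

A piece of length $\ell$ thus contributes at least $g'(\xi)\ell^2/2$ to the integral in (16). By the Cauchy–Schwarz inequality, the total is at least $g'(\xi)\eta^2\xi^2/(2T)$. Therefore $T\ge\eta^2p^3(1-p)/(8\epsilon)$. ∎

## Appendix C: Proof of Theorem 2.5

The first two steps apply to LMP-$S$ on any ensemble with maximum degree $D$.

*1) Moment inequalities.* Let $s=\ln S$. The *log-size* of a message is the logarithm of its list size, taken to be $0$ for the empty list. For a variable-to-check message, put
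$$u_t=y_t-x_t,\qquad X_t=\mathbb E[\text{log-size}\cdot\mathbf 1_{\rm bad}],\qquad U_t=\mathbb E[\text{log-size}\cdot\mathbf 1_{\rm good}].$$
Thus $u_t$ is the probability of a good but unverified message. Tildes denote the same quantities for check-to-variable messages. We drop the index $t$ and write $+$ for the next iteration.

At a check node the log-sizes add, and a truncated output has log-size $0$. Hence
$$\tilde u\le g'(x)u,\qquad \tilde U\le g'(x)U,\qquad \tilde X\le g'(0)X+\big(g'(0)-g'(x)\big)U,\qquad \alpha\le g'(x)U/s.\tag{17}$$
The last bound is Markov's inequality.

At a variable node, the log-size is at most $\ln D$ plus the sum of the incoming log-sizes. Before truncation, the output is good and unverified in two cases. Either the received symbol is correct and all inputs are bad, or it is wrong and there is exactly one good input, which is unverified. Accordingly, put
$$u^\circ=(1-p)\lambda(\tilde x)+p\lambda'(\tilde x)\tilde u\le1,$$
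$$U^\circ=u^\circ\ln D+p\lambda'(\tilde x)\tilde U+\big[(1-p)\lambda'(\tilde x)+p\lambda''(\tilde x)\tilde u\big]\tilde X.$$
Truncation gives log-size $0$ and never makes a bad list good. So
$$u^+\le u^\circ,\qquad U^+\le U^\circ,\qquad X^+\le p\lambda(\tilde x)\ln D+p\lambda'(\tilde x)\tilde X,\qquad \beta^+\le U^\circ/s.\tag{18}$$

*2) The final iterations.*

**Lemma C.1.** There is an absolute constant $a$ with the following property. Let $\sigma\in(0,1]$, $p\lambda_2\rho'(1)\le1-\sigma$ and $s\ge(D/\sigma)^a$. If $y_t\le(\sigma/D)^a$ for some $t$, then LMP-$S$ verifies.

*Proof:* Let $\mu=\lambda_2\rho'(1)$ and $v=(X/s,\,U/s,\,x,\,u)$. Its largest coordinate $|v|$ is at most $y$, since verified messages have log-size $0$. In (1), (17) and (18), use the bounds
$$\lambda(z)\le\lambda_2z+z^2,\qquad \lambda'(z)\le\lambda_2+Dz,\qquad \lambda''(z)\le D^2,\qquad g'(0)-g'(x)\le D^2x.$$
For some $B=D^{O(1)}$ with $B\ge2D$, they give, in each coordinate,
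$$v^+\le\begin{pmatrix}p\mu&0&0&0\\ \mu&p\mu&0&0\\ \mu&2\mu&p\mu&0\\ 0&\mu&\mu&p\mu\end{pmatrix}v+B\big(|v|+1/s\big)|v|.$$
Put $\omega=\sigma/(12B)$ and $\|v\|=\max_i\omega^{i-1}v_i$, so that $\|v\|\le|v|\le\omega^{-3}\|v\|$. Then
$$\|v^+\|\le\Big(1-\frac{3\sigma}4+B\omega^{-6}\big(\|v\|+1/s\big)\Big)\|v\|.$$
If $\|v\|$ and $1/s$ are at most $\sigma\omega^6/(8B)$, the norm shrinks by a factor $1-\sigma/2$ in this and every later iteration. ∎

*3) The main phase.* Take the ensemble of Lemma 2.4. Let $T=\lceil\sigma^{-2}\rceil$ and $\zeta=e^{-1/\sigma}$, and assume $s\ge e^{C'/\sigma}$ for a large constant $C'\ge2$. We show by induction that
$$X_t+U_t\le\zeta^2s\qquad(0\le t\le T).\tag{19}$$
This is true for $t=0$, where $X_0=U_0=0$. Assume it for all $j\le t$, where $t<T$.

By (17) and (18), $\alpha_j$ and $\beta_{j+1}$ are at most $D^{O(1)}\zeta^2$. Hence $x_{j+1}\le f(x_j)+\zeta$ for small $\sigma$. Since $x_0=p$ and $f'\le1-\sigma$,
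$$x_j\le f^j(p)+\zeta/\sigma\le(1+p)/2\qquad(j\le t+1).\tag{20}$$
In particular $1-g(x_j)\ge\sigma^{O(1)}$, and so, for $j\le t$,
$$\psi'(\tilde x_j)g'(x_j)=\Big(\frac{1-g(x_j)}{1-g(x_j)-\alpha_j}\Big)^{1-1/d}\le1+\sigma/2.$$
By (4) and $\tilde u_j\le1-\tilde x_j$, it follows that
$$p\lambda'(\tilde x_j)g'(x_j)\le1-\sigma/2,\qquad p\lambda''(\tilde x_j)\tilde u_jg'(x_j)\le2.\tag{21}$$
Put $m_j=g'(0)/g'(x_j)=(1-x_j)^{1-d}$ and $Y_j=m_jX_j+(m_j-1)U_j$. Then (17), (18) and (21) give
$$X_{j+1}\le\ln D+Y_j,\qquad U_{j+1}\le\ln D+U_j+2Y_j/p.\tag{22}$$

Define the nonincreasing sequences
$$v_j=d\,f^j(p),\qquad b_j=\frac{2(v_j+\sigma^4)}{1-p},\qquad \omega_j=\sqrt{\min\{b_j,1\}}\ \ge\sigma^2.$$
By (20), $m_j\le e^{b_j}$, and therefore $Y_j\le e^{b_j}(X_j+\omega_j^2U_j)$. For $W_j=X_j+\omega_jU_j$, (22) now yields
$$W_{j+1}\le2\ln D+e^{b_j}\Big(1+\frac{2\omega_j}p\Big)(1+\omega_j)W_j\le2\ln D+\exp\Big(b_j+\frac{3\sqrt{b_j}}p\Big)W_j.$$

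It remains to sum the exponents. By (4), $v_{j+1}\le v_j-\sigma(v_j+v_j^3)$, and $v_0<d$. For $i\ge0$, at most $1+4^{-i}/\sigma$ of the $v_j$ lie in $[2^i,2^{i+1})$. The terms with $v_j\ge1$ therefore sum to at most $4d+4/\sigma$. The remaining terms decay geometrically, and their square roots sum to at most $2/\sigma$. Hence
$$\sum_{j<T}\big(b_j+\sqrt{b_j}\big)=O(1/\sigma).$$
It follows that $X_{t+1}+U_{t+1}\le W_{t+1}/\sigma^2\le e^{O(1/\sigma)}$, with a constant that does not depend on $C'$. For large $C'$, this proves (19).

Finally, (20) gives $x_j\le(1-\sigma)^j+\zeta/\sigma$ for $j\le T$. From (17), (18) and (21) we get $u_{j+1}\le x_{j+1}/p+(1-\sigma/2)u_j$. So $y_T\le e^{-\Omega(1/\sigma)}$. Since $D=\sigma^{-O(1)}$ and $p\lambda_2\rho'(1)=f'(0)\le1-\sigma$, Lemma C.1 applies. ∎

## Appendix D: Proof of Theorem 2.7

*Part (a).* Let $p\le p^*-\epsilon$ and $\sigma=1-p^*\lambda_2\rho'(1)$. Without truncation, the largest log-size $\ell_t$ of a variable-to-check list satisfies $\ell_0=0$ and $\ell_{t+1}\le\ln D+(D-1)\ell_t$. If $S\ge\exp(D^T)$, no truncation therefore affects these messages up to iteration $T$. For $t<T$ we then have
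$$x_{t+1}=f(x_t),\qquad u_{t+1}\le Dx_t+f'(x_t)u_t.$$

Fix $x_{\min}>0$ so small that $f'\le1-\sigma/2$ on $[0,x_{\min}]$ for all $p\le p^*$, and that $(1+2D/\sigma)x_{\min}\le\frac12(\sigma/D)^a$. Once $x_t\le x_{\min}$, a bounded number of further iterations gives $y_t\le(\sigma/D)^a$.

On $[x_{\min},1]$ we have $w-f(w)\ge c_1\big(\epsilon+\operatorname{dist}(w,Z)^\nu\big)$ for a constant $c_1>0$. The orbit thus spends $O(\epsilon^{1/\nu-1})$ steps within distance $\epsilon^{1/\nu}$ of $Z$. It spends $O(1+2^{i(1-\nu)}\epsilon^{1/\nu-1})$ steps at distances between $2^i\epsilon^{1/\nu}$ and $2^{i+1}\epsilon^{1/\nu}$. Summing over the $O(\ln(1/\epsilon))$ values of $i$ shows that $T=O(\epsilon^{1/\nu-1})$ iterations suffice.

For $\epsilon=C(\ln\ln S)^{-\nu/(\nu-1)}$ and large $C$, we have $S\ge\exp(D^T)$. Lemma C.1 completes the proof.

*Part (b).* For $p\ge p^*$, condition (2) fails. Let $p=p^*-\epsilon$ with $\epsilon>0$ small, and let $\xi\in Z$ have multiplicity $\nu$. The polynomial $\rho$ is not linear, since otherwise $p^*=1$. As $\xi<p^*$, condition (3) holds with a fixed $\kappa$ for all small $\epsilon$.

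For a constant $c_2$ we have $w-f(w)\le\epsilon+c_2|w-\xi|^\nu$. With $T=\lfloor\epsilon^{1/\nu-1}/(1+c_2)\rfloor$, this gives $f^T(\xi)\ge\xi-\epsilon^{1/\nu}\ge(1-\eta)\xi$. By Lemma 2.2, success requires $\ln\ln S=\Omega(\epsilon^{1/\nu-1})$, which proves (b).

*Regular ensembles.* The logarithmic derivative of $x/g(x)^{l-1}$ is $x^{-1}\big(1-(l-1)xg'(x)/g(x)\big)$. The function
$$\frac{xg'(x)}{g(x)}=\frac{r-1}{\sum_{i=0}^{r-2}(1-x)^{-i}}$$
has a strictly negative derivative on $(0,1)$. So the minimum of $x/g(x)^{l-1}$ is nondegenerate, and $\nu=2$. ∎

## Appendix E: Proof of Theorem 3.2

There are $(1-R)(d+1)$ edges per code symbol, which gives the cost of one iteration. To bound the number of iterations, put $L=\lceil8/(p\sigma^3)\rceil$. Take one check node adjacent to the given variable node, and consider the tree behind it. Number the levels of variable nodes in this tree from $0$ at the bottom to $T$ at the top.

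*1) Costs.* We give every node a *cost* that depends only on the tree and the error positions. The cost of a check node is the sum of the costs of its children. The *sources* of a variable node are its received symbol, if that is correct, and its children of finite cost. The cost of a variable node is defined as follows.

- It is $0$ if the node has at least two sources or a child of cost $0$.
- It is $1$ if the only source is the received symbol.
- It is $k+1$ if the only source is a child of cost $k$ with $1\le k<L$.
- It is $\infty$ in all other cases.

A node of finite cost $k>0$ has a derivation with $k$ variable nodes of positive cost. All other variable nodes that this derivation uses have cost $0$.

For a variable node of level $t$, let $\hat x_t$ be the probability of infinite cost, and let $\hat u_t$ be the probability of finite positive cost. Let $\hat k_t$ be the expected cost, with infinite cost counted as $0$. Let $u^\circ$ and $k^\circ$ be the last two quantities for level $t+1$ before the cap $L$ is applied at that level. By Lemma 2.4 and Markov's inequality,
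$$\hat u_{t+1}\le u^\circ\le(1-p)\lambda(g(\hat x_t))+f'(\hat x_t)\hat u_t\le\hat x_t/p+(1-\sigma)\hat u_t,$$
$$\hat k_{t+1}\le k^\circ=u^\circ+f'(\hat x_t)\hat k_t\le u^\circ+(1-\sigma)\hat k_t,$$
$$\hat x_{t+1}\le f(\hat x_t)+k^\circ/L\le(1-\sigma)\hat x_t+k^\circ/L.$$
Start from $\hat x_0=p$ and $\hat u_0=\hat k_0=1-p$. With $r=1-\sigma/2$, induction gives
$$\hat x_t\le r^t,\qquad \hat u_t\le\frac{2r^t}{p\sigma},\qquad \hat k_t\le\frac{4r^t}{p\sigma^2}.$$
The top check node has nonzero cost with probability at most $d(\hat x_T+\hat u_T)$. This is at most $\delta/2$ for some $T=O\big(\sigma^{-1}\ln(2/(\sigma\delta))\big)$.

*2) Nodes of cost zero become verified.* Divide the run into phases $1,\dots,T$, each made of $M$ blocks of $L+1$ iterations. No node of level $0$ has cost $0$. Let $v$ be a variable node of level $t\ge1$ and cost $0$. Suppose that all variable nodes of cost $0$ at lower levels are verified when phase $t$ begins.

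If $v$ has a child of cost $0$, it receives a verified message and becomes verified. Otherwise it has two sources. Their derivations contain at most $2dL$ variable nodes of positive cost, on at most $L$ levels. In each block, these nodes all choose their designated sources at the right times with probability at least $D^{-2dL}$, independently of the other blocks. As in Theorem 3.1, $v$ is then verified.

The tree has at most $D^{2T+2}$ variable nodes. Take
$$M=\big\lceil D^{2dL}\big((2T+2)\ln D+\ln(2/\delta)\big)\big\rceil.$$
By the union bound, with probability at least $1-\delta/2$, every node that needs a successful block gets one in its own phase. Induction on the level then shows that all variable nodes of cost $0$ become verified. If the top check node also has cost $0$, the given node is verified one iteration later.

The total number of iterations is $TM(L+1)+1$. Since $dL\ln D=O(\sigma^{-3}\ln^2(1/\sigma))$, this has the stated order. ∎
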